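\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\ls}{\ell^\star}
\newcommand{\dt}{\,\mathrm{d}t}

\title{One horizon for the whole viability kernel: MPC without terminal
conditions for a dynamic non-holonomic robot facing a wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential-drive robot with bounded turning rate and bounded acceleration
is to be parked in front of a straight wall that is perpendicular to the target
heading. The controller is continuous-time Model Predictive Control (MPC)
without terminal conditions, with the established quartic--quadratic stage cost.
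This scheme is known to be stabilizing on compact subsets of the viability
kernel, with a horizon that depends on the subset, and simulations have
suggested that no single horizon might serve the whole, unbounded kernel. We
prove that, for every sampling time, a single horizon does. The proof does not
give a practical value for it. The optimal value function is not a Lyapunov
function on the kernel, but it becomes one when a small multiple of the fifth
power of the speed is added. We also show that the geometry matters: in a
dead-end corridor, no horizon exceeding the sampling time keeps the scheme
feasible on the whole kernel.
\end{abstract}

\section{Introduction}

The differential-drive robot is a standard test case for feedback design, since
it is controllable although its linearization at rest is not stabilizable. In
kinematic models the speed is an input, and the robot can halt at any moment.
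In dynamic models with bounded acceleration, the time needed to halt grows
without bound with the speed.

MPC repeatedly solves an optimal control problem on a finite horizon and applies
the initial part of the solution. Without terminal costs or constraints, its
stability is usually derived from cost controllability, a bound on the optimal
cost in terms of the current stage cost \citep{Reble2012,Coron2020}. Under state
constraints, this approach gives stability and recursive feasibility on sublevel
sets of the value function, with a horizon that grows with the level
\citep{Boccia2014,Esterhuizen2021}. The regions certified by \citet{Perez2026}
for a cost with a weighted tail are also sublevel sets. For neutrally stable
linear systems with bounded inputs, a fixed horizon is globally stabilizing if
a suitable terminal cost is used \citep{Jadbabaie2002}.

For the kinematic robot, quadratic stage costs fail \citep{Mueller2017}, whereas
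a quartic--quadratic cost succeeds \citep{Worthmann2016}. Such costs can be
derived from homogeneous approximations \citep{Coron2020,Rosenfelder2022}.
\citet{Krendelsberger2026} construct them for a broad class of non-holonomic
systems with dynamic extension and prove local stability.

The closest earlier work is \citet{Russwurm2021}, who study the dynamic robot
with input bounds and a wall. They show that every compact, convex subset of the
viability kernel belongs to the domain of attraction once the horizon is long
enough for that subset. In their simulations the required horizon increases with
the initial speed, and they suggest that it might be unbounded on the kernel.
We prove that it is bounded (Theorem~\ref{th:main}), for their model,
constraints, stage cost and continuous-time algorithm. Thus one controller
attains the largest possible domain of attraction, including states from which
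the robot needs arbitrarily many horizon lengths just to stop. Cost
controllability fails on the kernel, and we replace it by an alternative: at
each step, either the value function decreases substantially, or the robot
brakes and the value function increases only slightly.

Section~\ref{sec:recap} recalls the MPC scheme. Section~\ref{sec:kernel}
introduces the robot, describes its viability kernel by a finite-time condition
and collects some maneuvers. The main theorem is stated and proved in
Section~\ref{sec:mpc}. Section~\ref{sec:examples} shows that the value function
can increase in closed loop and that the theorem fails in a dead-end corridor.
Section~\ref{sec:conclusion} concludes.

\section{Recap on MPC and Cost Controllability}\label{sec:recap}

Let $\dot x=f(x,u)$ be a control system with input set $\mathbb U$, state
constraint set $\mathbb X$ and stage cost $\ell\ge0$. A \emph{trajectory} is a
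solution for a measurable input with values in $\mathbb U$. It is
\emph{admissible} if it remains in $\mathbb X$. For $T\in[0,\infty]$, let
$\Uc_T(z)$ be the set of inputs whose trajectory from $z$ is admissible up to
time $T$. The \emph{viability kernel} and the \emph{value function} are
\[
\A=\{z:\Uc_\infty(z)\ne\emptyset\},\qquad
V_T(z)=\inf_{u\in\Uc_T(z)}\int_0^T\ell(x(t),u(t))\dt .
\]
We write $\ls(z)=\min_{u\in\mathbb U}\ell(z,u)$ and $y_+=\max\{y,0\}$.

\begin{alg}[MPC]\label{alg}
Given a sampling time $\delta>0$, a horizon $T>\delta$ and an initial state
$x^0$, put $\hat x=x^0$ and repeat the following steps.
\begin{enumerate}
\item Choose any $u\in\Uc_T(\hat x)$ that attains $V_T(\hat x)$.
\item Apply $u$ on $[0,\delta)$ and replace $\hat x$ by the resulting state
$x(\delta)$.
\end{enumerate}
\end{alg}

Two elementary facts about an optimal pair $(x,u)$ starting at $\hat x$ will be
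used. First, its cost on $[t,T]$ equals $V_{T-t}(x(t))$. Second, suppose that an
input in $\Uc_{T+\delta}(\hat x)$ agrees with $u$ on $[0,\delta]$ and costs at
most $V_T(\hat x)+\Gamma$ on $[0,T+\delta]$. Removing its initial piece gives
\begin{equation}\label{eq:shift}
V_T(x(\delta))\le V_T(\hat x)+\Gamma-\int_0^\delta\ell(x,u)\dt .
\end{equation}
\emph{Cost controllability} on a set means that $V_T\le C\ls$ there, with $C$
independent of $T$. It is the usual means of making $\Gamma$ small.

\section{Viability Kernel and Maneuvers for the 4-D Vehicle}\label{sec:kernel}

As in \citet{Russwurm2021}, the robot has position $(x_1,x_2)\in\mathbb R^2$,
orientation $x_3\in\mathbb S^1$ and signed velocity $x_4\in\mathbb R$, and
\begin{equation}\label{eq:robot}
\dot x_1=x_4\cos x_3,\qquad \dot x_2=x_4\sin x_3,\qquad
\dot x_3=u_1,\qquad \dot x_4=u_2 .
\end{equation}
We call $|x_4|$ the \emph{speed}. The constraints are
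\begin{equation}\label{eq:constraints}
\underline u_i\le u_i\le\overline u_i\quad(i=1,2),\qquad x_1\le d,
\end{equation}
where $\underline u_i<0<\overline u_i$ and $d>0$. With $x_3$ represented in
$(-\pi,\pi]$ and arbitrary positive weights, the stage cost is
\begin{equation}\label{eq:cost}
\ell(x,u)=q_1x_1^4+q_2x_2^2+q_3x_3^4+q_4x_4^4+r_1u_1^4+r_2u_2^4 .
\end{equation}
In \citet{Russwurm2021}, $d$ and all weights equal one.

If $T<\infty$ and $\Uc_T(z)\ne\emptyset$, then $V_T(z)$ is attained. Indeed, a
minimizing sequence of inputs has a weakly convergent subsequence in $L^4$, the
corresponding trajectories converge uniformly, and $\ell$ is convex in $u$.

Measuring length in units of $(q_2/q_1)^{1/2}$ and time in units of
$(q_4/q_1)^{1/4}$, and multiplying $\ell$ by a constant, preserves the form of
the problem. We therefore assume $q_1=q_2=q_4=1$. Throughout, $c$ and $C$ denote
positive constants that may change from line to line. They depend only on the
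data in \eqref{eq:constraints}, \eqref{eq:cost} and on $\delta$, and never on
the horizon, the state or the chosen minimizer. Put
\[
\omega=\min\{-\underline u_1,\overline u_1\},\qquad \tau=2\pi/\omega .
\]
A state is \emph{parallel} if $x_1\le d$ and $\cos x_3=0$. From such a state
the input $u=0$ is admissible forever.

\begin{proposition}\label{prop:kernel}
If $\Uc_\tau(z)\ne\emptyset$, there is an input in $\Uc_\infty(z)$ that reaches
a parallel state by time $\tau$, vanishes afterwards, and satisfies
$\dot x_1(t)\ge\min\{0,z_4\cos z_3\}$ for all $t\ge0$. In particular,
$\A=\{z:\Uc_\tau(z)\ne\emptyset\}$.
\end{proposition}

\begin{proof}
If $z_4\cos z_3\le0$, set $u_2=0$ and turn at rate $\pm\omega$ to the nearest
parallel orientation. This takes time at most $\tau/4$, and $\dot x_1$ increases
monotonically to zero.

If $z_4\cos z_3>0$, it therefore suffices to reach $\dot x_1=0$ admissibly by
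time $\tau/2$, with $\dot x_1\ge0$ on the way. Take $u\in\Uc_\tau(z)$. If
$\dot x_1$ has a zero in $[0,\tau/2]$, follow $u$ until the first one. Otherwise
$\dot x_1=|x_4|\cos\phi$ on this interval, where the direction of travel $\phi$
lies in $(-\pi/2,\pi/2)$ and satisfies $\dot\phi=u_1$. We keep $u_2$ and change
$u_1$. If $\phi$ has no zero in $[0,\tau/4]$, use from time $0$ the extreme
value of $u_1$ that has the sign of $\phi(0)$. If $\phi(t_0)=0$ for some
$t_0\le\tau/4$, use from time $t_0$ an extreme value of largest modulus. In both
cases the new direction satisfies $|\tilde\phi|\ge|\phi|$ until
$|\tilde\phi|=\pi/2$, which happens at most $\tau/4$ after the change. Until
then $0\le\dot{\tilde x}_1\le\dot x_1$, so the new trajectory is admissible.
\end{proof}

\begin{remark}\label{rem:feasible}
In the terminology of \citet{Boccia2014}, the feasible sets become stationary.
Every admissible trajectory on $[0,T]$ lies in $\A$ up to time $T-\tau$. Hence
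Algorithm~\ref{alg} is recursively feasible on $\A$ whenever $T\ge\tau+\delta$.
\end{remark}

\begin{lemma}[Lane change]\label{lem:lane}
Consider a parallel state with $x_1=\xi$ and speed $s>0$, and let $\xi'\le d$.
At constant speed and within time $C+|\xi-\xi'|/s$, the robot can reach a
parallel state with $x_1=\xi'$ and either prescribed direction of travel. On the
way, $x_2$ changes by at most $Cs$, and
$\min\{\xi,\xi'\}-Cs\le x_1\le\max\{\xi,\xi'\}$. If the direction of travel is
retained, $x_1$ is monotone.
\end{lemma}

\begin{proof}
Use arcs of radius $s/\omega$. If the direction is to be reversed, begin with a
half circle away from the wall. Then turn towards the line $x_1=\xi'$ by an
angle $\varphi\le\pi/2$ and turn back by the same angle. This shifts $x_1$
monotonically by $2(s/\omega)(1-\cos\varphi)$. For a larger shift, take
$\varphi=\pi/2$ and insert a straight segment between the two arcs.
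\end{proof}

The next lemma quantifies the stop--turn--drive maneuvers of
\citet{Worthmann2016} and \citet{Russwurm2021}.

\begin{lemma}\label{lem:growth}
Every $z\in\A$ can be steered admissibly to the origin at a cost of at most
$C\max\{\ls(z),\ls(z)^{5/4}\}$. Moreover, every trajectory satisfies
\begin{equation}\label{eq:intersample}
\max_{0\le t\le\delta}\ls(x(t))\le C\int_0^\delta\ell(x,u)\dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\ls(z)^{1/4}>0$. For $r\le1$, perform five moves of unit duration: stop,
turn on the spot to $x_3=r$, drive from rest to rest by the signed distance
$-x_2/\sin r$, turn on the spot to $x_3=0$, and drive from rest to rest to
$x_1=0$. This can be done with $|x_1|,|x_3|,|x_4|,|u_1|,|u_2|\le Cr$ and
$|x_2|\le Cr^2$. The maneuver costs at most $Cr^4$, and it respects
\eqref{eq:constraints} if $r$ is below a constant $r_0\in(0,1]$.

For $r\ge r_0$, apply Proposition~\ref{prop:kernel}, brake to rest, and drive
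parallel to the wall to $x_2=0$. Then turn on the spot to $x_3=0$ and drive to
the origin. All distances are at most $Cr^2$. With bang-bang acceleration, the
duration and the speed are therefore at most $Cr$. Since also $|x_1|\le Cr$,
the cost is at most $Cr^5$.

Finally, $|\sin x_3|\le|x_3|$ and Young's inequality give, almost everywhere,
\[
\Big|\frac{\mathrm d}{\mathrm dt}\ls(x)\Big|\le
C\big(|x_1^3x_4|+|x_2x_3x_4|+|x_3^3u_1|+|x_4^3u_2|\big)\le C\ell(x,u).
\]
Together with $\ls\le\ell$, this implies \eqref{eq:intersample}.
\end{proof}

\begin{remark}
The exponent $5/4$ cannot be lowered. Bounded acceleration forces
$V_\infty(z)\ge c|z_4|^5$, and $\A$ contains $(0,0,\pi/2,z_4)$ for all $z_4$.
So cost controllability does not hold on $\A$.
\end{remark}

\section{MPC: Closed-Loop Stability on the Whole Kernel}\label{sec:mpc}

\begin{theorem}\label{th:main}
Consider the robot \eqref{eq:robot} with constraints \eqref{eq:constraints} and
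stage cost \eqref{eq:cost}. For every $\delta>0$ there are $T^\star<\infty$,
$\gamma>0$ and $\alpha\in\mathcal K_\infty$ with the following property. For
every $T\ge T^\star$, every $x^0\in\A$ and every choice of minimizers,
Algorithm~\ref{alg} is feasible at all steps, and the closed-loop solution
satisfies
\begin{equation}\label{eq:KL}
\ls(x_{\mathrm{cl}}(t))\le\alpha(\ls(x^0))\,e^{-\gamma t}
\qquad\text{for all }t\ge0 .
\end{equation}
In particular, the origin is asymptotically stable with domain of attraction
$\A$.
\end{theorem}

We show that
\begin{equation}\label{eq:W}
W(x)=V_T(x)+\varepsilon|x_4|^5
\end{equation}
decreases at each step, for a suitable constant $\varepsilon>0$. The second term
appears only in the analysis. Adding an auxiliary function to $V_T$ is a device
of \citet{Grimm2005}, who use it for detectable stage costs.

\subsection{Notation}

Fix $\hat x\in\A$ and an optimal pair $(x,u)$ for $V_T(\hat x)$. In this section
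$T$ is always assumed to be large, with a threshold that is \emph{independent of
$\hat x$ and of the minimizer}. Define
\[
P=x_1^4+x_2^2,\qquad F=x_2^2+x_4^4,\qquad E=x_1^4+x_2^2+x_4^4,
\]
so that $E\le\ell\le E+C$. We abbreviate $E(x(t))$ by $E(t)$, and likewise for
$P$ and $F$. Put
\[
m=\min_{0\le t\le T-\tau}E(t),\qquad
X=|\hat x_1|,\qquad Y=|\hat x_2|,\qquad v=|\hat x_4|,
\]
and introduce the scales
\begin{gather*}
\rho=v+T,\qquad G=X^3\min\{X,\rho T\}+Y\min\{Y,\rho T\},\\
\Delta=\rho^4+G,\qquad R=\Delta^{1/4},\qquad M=X+R .
\end{gather*}
Up to constants, $\rho$ bounds the speed within the horizon, while $G$ and
$\Delta$ bound the possible decrease of $P$ and $E$. Note that
$T\le\rho\le R\le M$ and $Y\rho T\le G+\rho^2T^2\le\Delta$. If $X\le\rho T$,
then $X\le R$. Otherwise $\Delta\ge X^3\rho T$ and $R\ge\rho T$. Hence
\begin{equation}\label{eq:M}
M\le2R\quad\text{or}\quad M^3\rho T\le8\Delta,
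\qquad\text{and in both cases}\quad M^3\rho\le8\Delta .
\end{equation}
On $[0,2T]$, \emph{every} trajectory from $\hat x$ has speed at most $C\rho$ and
moves by at most $C\rho T$. It therefore satisfies
\begin{gather}
\rho(|x_2|+\rho T)+\rho^3\le C\Delta/T,\qquad |\dot F|\le C\Delta/T,
\label{eq:slow}\\
x_1^4\ge X^4-CG,\qquad x_2^2\ge Y^2-CG,\qquad E\ge E(\hat x)-C\Delta .
\label{eq:lower}
\end{gather}
By \eqref{eq:slow}, $F$ varies by at most $C\Delta$. Thus, on such a trajectory,
\begin{equation}\label{eq:x1}
E(t)\le E(\hat x)+C\Delta\quad\Longrightarrow\quad|x_1(t)|\le CM .
\end{equation}

\subsection{States within reach of the origin}

\begin{lemma}\label{lem:near}
There is a constant $\mu\in(0,1]$ such that $E(\hat x)\le\mu T^4$ implies
\[
V_T(x(\delta))\le V_T(\hat x)-\frac12\int_0^\delta\ell(x,u)\dt .
\]
\end{lemma}

\begin{proof}
Let $g(t)$ be the cost of $(x,u)$ on $[t,T]$. By Remark~\ref{rem:feasible} and
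Lemma~\ref{lem:growth},
\[
\dot g\le-c\min\{g,g^{4/5}\}\quad\text{a.e.\ on }[0,T-\tau],\qquad
g(0)^{1/5}\le C(1+\mu^{1/4}T),
\]
with constants independent of $\mu$. While $g>1$, the function $g^{1/5}$
decreases at least at a constant rate. For small $\mu$ this gives $g(T/2)\le1$,
and from then on $g$ decays exponentially. Hence some
$t_1\in[T-\tau-1,T-\tau]$ satisfies
\[
\ls(x(t_1))\le g(T-\tau-1)\le Ce^{-cT}\min\{1,g(0)\}
\le Ce^{-cT}\min\{1,\ls(\hat x)\}.
\]
Follow $x$ until $t_1$, steer to the origin by Lemma~\ref{lem:growth}, and stay
there. This gives \eqref{eq:shift} with $\Gamma=Ce^{-cT}\ls(\hat x)$, and
\eqref{eq:intersample} completes the proof.
\end{proof}

\subsection{Comparison trajectories}

A fast robot cannot wait. It can, however, keep $E$ nearly constant on average
by driving back and forth parallel to the wall. Let
$b=\frac14\min\{1,-\underline u_2,\overline u_2\}$.

\begin{lemma}\label{lem:compare}
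(a) Let $z=x(t_0)$ with $t_0\le T-\tau$ and $E(z)\le E(\hat x)+\Delta$. Then
\[
V_S(z)\le SE(z)+C\Delta\sqrt T\qquad\text{for }0\le S\le T .
\]
(b) If $1\le s\le\rho$ and $|s-v|\le bT$, then
\[
\frac{V_T(\hat x)}{T}\le E(\hat x)+(s^4-v^4)_+
-\frac14\Big(\frac{sG}{8\rho}+(v^4-s^4)_+\Big)+\frac{C\Delta}{\sqrt T}.
\]
\end{lemma}

\begin{proof}
A \emph{shuttle} starts from a parallel state with position $(\xi,\zeta)$ and
speed at least one, and repeats the following cycle. First make a lane change
from $\xi$ to $\xi$, after which $\dot x_2$ has the sign that $\zeta-x_2$ had at
the start of the cycle (either sign if this was zero). Then drive straight for
time $\sqrt T$. On these straight legs the speed may be changed, provided that
it stays at least one.

A shuttle is admissible and begins at most $\sqrt T+1$ cycles within time $T$.
If $y_j$ is the value of $|x_2-\zeta|$ at the start of cycle $j$, then
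$y_{j+1}\le\max\{y_j,C\rho\sqrt T\}+C\rho$. Hence $|x_2-\zeta|\le C\rho\sqrt T$
throughout. Moreover, $x_1=\xi$ except for a total time $C\sqrt T$, during which
$|x_1-\xi|\le C\rho$.

(a) Starting from $z$, apply Proposition~\ref{prop:kernel}, raise the speed to
one if it is smaller, and change back to the lane $x_1=z_1$. This lane change
covers a distance at most $C(|z_4|+1)$ at a speed at least $\max\{1,|z_4|-C\}$.
The preparation thus takes time at most $C$. It changes the speed by at most $C$
and the position by at most $C\rho$. Now shuttle at constant speed.

By \eqref{eq:slow}, the deviations of $x_2$ and of the speed from their values
at $z$ increase $F$ by at most $C\Delta/\sqrt T$. By \eqref{eq:x1} and
\eqref{eq:M}, the deviation of $x_1$ increases $x_1^4$ by at most
$CM^3\rho\le C\Delta$, and only for a total time $C\sqrt T$. Finally, $\ell-E$
contributes at most $CT$. These errors add up to at most $C\Delta\sqrt T$.

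(b) Begin as in (a) with $z=\hat x$, but move the speed monotonically to $s$, at
rate $4b$ on the straight legs. This is completed by time $T/4+C\sqrt T$. By a
lane change from $\hat x_1$ to $\hat x_1$, arrange that $\hat x_2\dot x_2\le0$.
Retaining this direction, change to the lane
$\xi=\operatorname{sign}(\hat x_1)(X-sT/8)_+$. Drive straight for the distance
$\min\{Y,sT/8\}$, and start a new shuttle at speed $s$. This shuttle starts
before time $3T/4$.

Up to the errors estimated in (a), $E$ is at most $P(\hat x)+\max\{v,s\}^4$
before the last shuttle and at most $\xi^4+(Y-sT/8)_+^2+s^4$ during it. The
claim follows from
\[
P(\hat x)-\xi^4-(Y-sT/8)_+^2
\ge X^3\min\{X,sT/8\}+Y\min\{Y,sT/8\}\ge\frac{sG}{8\rho}.\qedhere
\]
\end{proof}

\subsection{Prolonging an optimal trajectory}

We next show that the optimal trajectory can be prolonged at a cost rate close
to $m$. Its endpoint need not be viable, so we cannot simply append a piece.
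Step~1 below is an approximate form of an argument in a remark at the end of
Section~3 of \citet{Coron2020}. Inserting time in the interior of the horizon,
as in Step~3, is familiar from economic MPC \citep{Gruene2013}. There it is done
near an equilibrium, whereas here the robot may be moving arbitrarily fast.

\begin{lemma}\label{lem:extend}
For every $\hat x\in\A$,
\[
V_T(x(\delta))\le V_T(\hat x)-\int_0^\delta(E(t)-m)\dt+CT^{-1/16}\Delta .
\]
\end{lemma}

\begin{proof}
Put $\eta=T^{-1/16}$ and $L=T^{3/4}$, so that $L/T=\sqrt T/L=\eta^4$. It
suffices to obtain \eqref{eq:shift} with $\Gamma=\delta m+C\eta\Delta$.

\emph{Step 1: $E$ is nearly minimal at some late time.}
For $S\in[\tau,L]$, let $m_S$ be the minimum of $E$ on $[0,T-S]$, attained at
$t_0$. We claim that some $t\in[T-S-L/2,\,T-S]$ satisfies
\[
E(t)\le m_S+C\Delta(\sqrt T+S)/L .
\]
This is clear if $t_0$ lies in that interval. Otherwise we use
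$\int_{t_0}^T(E-m_S)\dt\le C\Delta\sqrt T$, which follows from optimality and
Lemma~\ref{lem:compare}(a). The integrand is nonnegative up to $T-S$, and it is
at least $-C\Delta$ afterwards by \eqref{eq:lower}. Averaging over the interval
proves the claim.

Taking $S=\tau$ and $S=L$, we obtain $t_b\in[T-L,T-\tau]$ and
$t_c\in[T-2L,T-L]$ with
\[
m\le E(t_b)\le m+C\eta^4\Delta,\qquad E(t_c)\le E(\hat x)+C\Delta .
\]
Let $a=|x_1(t_b)|$. By \eqref{eq:x1}, both $a$ and $|x_1(t_c)|$ are at most
$CM$, and by \eqref{eq:lower}, $M\le C(a+R)$. By \eqref{eq:slow},
\begin{equation}\label{eq:level}
|a^4+F(t)-m|\le C\eta^4\Delta\qquad\text{for }t\ge T-2L .
\end{equation}
This holds along $x$, and also, up to time $T+\delta$, along every trajectory
that agrees with $x$ until $T-2L$. Since $E\ge m$ on $[0,T-\tau]$, it follows
that
\begin{equation}\label{eq:a}
x_1(t)^4\ge a^4-C\eta^4\Delta\qquad\text{for }T-2L\le t\le T-\tau .
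\end{equation}
Let $h_0$ be the maximum of $(a-|x_1(t)|)_+$ on this interval, and let
$h=h_0+3d$. By \eqref{eq:a}, $h_0^4\le a^3h_0\le C\eta^4\Delta$, and thus
$h_0(a+R)^3\le C\eta\Delta$. Since $M^3\le8\Delta/T$ by \eqref{eq:M}, we get
\begin{equation}\label{eq:h}
hM^3\le C\eta\Delta,\qquad\text{and in particular}\quad h\le CM .
\end{equation}

\emph{Step 2: $E$ does not drop at the last moment.} We show that
\begin{equation}\label{eq:last}
E(t)\ge m-C\eta\Delta\qquad\text{for }T-\tau\le t\le T .
\end{equation}
Let $w=|x_4(T)|$. On this interval $|x_1(t)|\ge a-h-C(w+1)$, and so
$x_1(t)^4\ge a^4-CM^3(h+w+1)$. If $wM^3\le\eta\Delta$, then \eqref{eq:last}
follows from \eqref{eq:level} and \eqref{eq:h}.

Suppose that $wM^3>\eta\Delta$. As $w\le C\rho$, this excludes the second
alternative in \eqref{eq:M}. Hence $M\le2R$ and $w\ge\eta R/8\ge T^{15/16}/8$.
So $w$ is much larger than $L$, and every trajectory that agrees with $x$ until
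$t_c$ has speed at least $w/2$ on $[t_c,T]$. From $x(t_c)$, apply
Proposition~\ref{prop:kernel}, change to the lane $x_1=0$, and continue with
$u=0$. The lane is reached within time $C+CR/w\le C/\eta$, with $|x_1|\le CR$ on
the way. Comparing this trajectory with the optimal one and using
\eqref{eq:level} for both, we find
\[
\int_{t_c}^Tx_1(t)^4\dt\le C\Delta/\eta+C\eta^4\Delta L+CL\le C\eta^4\Delta L .
\]
Together with \eqref{eq:a}, this gives $a^4\le C\eta^4\Delta$. Now
\eqref{eq:last} follows from $E\ge F$ and \eqref{eq:level}.

\emph{Step 3: the prolongation.}
Let $t_a=t_b-L$ and $\nu=h/L$, and let $t_1$ maximize the $C^1$ function
$x_1(t)+\nu t$ on $[t_a,T-\tau]$. Since $x_1\le d$,
\[
x_1(t_a)\le2d-|x_1(t_a)|\le2d-a+h_0<x_1(t_b)+h .
\]
Hence $t_1>t_a$. Consequently $\dot x_1(t_1)\ge-\nu$, with equality if
$t_1<T-\tau$. Comparison with $t_b$ also gives $x_1(t_1)\ge-a-h$.

Consider an admissible continuation from $x(t_1)$ that lasts at most
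$\tau+\delta\le L$ and satisfies $\dot x_1\ge-\nu$. Along it $|x_1|\le a+2h$.
By \eqref{eq:level} and \eqref{eq:h}, its stage cost satisfies
\begin{equation}\label{eq:branch}
\ell\le m+C\eta\Delta .
\end{equation}

If $t_1=T-\tau$, replace the end of $x$ by the maneuver of
Proposition~\ref{prop:kernel}, continued until $T+\delta$. By \eqref{eq:branch}
and \eqref{eq:last}, the cost increases by at most $\delta m+C\eta\Delta$.

If $t_1<T-\tau$, insert the input $u=0$ for time $\delta$ at $t_1$, and then
resume the optimal input. On the inserted piece $\dot x_1=-\nu<0$, so it is
admissible, and by \eqref{eq:branch} it costs at most $\delta m+C\eta\Delta$.
The rest of the trajectory is translated by $-\nu\delta$ in $x_1$ and by at most
$C\rho$ in $x_2$. It is moved away from the wall and remains admissible. By
\eqref{eq:slow}, the translation in $x_2$ costs at most
$CL\Delta/T=C\eta^4\Delta$.

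It remains to bound the cost of the translation in $x_1$. By \eqref{eq:branch},
$E(t_1)\le E(\hat x)+\Delta$, so Lemma~\ref{lem:compare}(a) applies at $t_1$.
With \eqref{eq:level} it gives $\int_{t_1}^Tx_1^4\dt\le CLM^4$. By H\"older's
inequality, the translation costs at most
\[
4\nu\delta\int_{t_1}^T(|x_1|+\nu\delta)^3\dt\le C\nu LM^3=ChM^3\le C\eta\Delta .
\qedhere
\]
\end{proof}

\subsection{Little predicted progress forces braking}

\begin{lemma}\label{lem:brake}
There is a constant $\kappa>0$ such that $E(\hat x)>\mu T^4$ and
$E(\hat x)-m\le\kappa\Delta$ imply
\[
|x_4(\delta)|^5\le v^5-c\Delta .
\]
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ do not depend on $\kappa$. We first choose $\kappa$
small and then $T$ large.

\emph{Step 1: the speed dominates.}
By \eqref{eq:lower}, $V_T(\hat x)\ge Tm-C\Delta$. Lemma~\ref{lem:compare}(b)
therefore yields
\begin{equation}\label{eq:test}
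\frac{sG}{8\rho}+(v^4-s^4)_+\le4(s^4-v^4)_++5\kappa\Delta
\qquad\text{if }1\le s\le\rho,\ |s-v|\le bT .
\end{equation}
We have $G+v^4\ge\mu\rho^4/16$. For $v\ge T$ this is immediate, and for $v\le T$
it follows from
\[
G+v^4\ge\min\{X^4,T^4\}+\min\{Y^2,T^4\}+v^4\ge\mu T^4 .
\]
Thus $G+v^4\ge c_1\Delta$ with $c_1=\mu/17$. Fix $\sigma\in(0,b/2]$ with
$\sigma(c_1-\sigma^4)/8>4\sigma^4$.

If $v\le\sigma\rho$, then $\rho\le2T$ and $G\ge(c_1-\sigma^4)\Delta$. The choice
$s=\sigma\rho$ is then allowed in \eqref{eq:test} and gives
$\sigma(c_1-\sigma^4)/8\le4\sigma^4+5\kappa$, which is false for small $\kappa$.
Hence $v>\sigma\rho$. Now $s=v$ gives $G\le C\kappa\Delta$, so that
$\Delta\le2\rho^4\le Cv^4$. Finally, $s=v-b\sigma T$ gives
$b\sigma Tv^3\le5\kappa\Delta$. In summary,
\begin{equation}\label{eq:fast}
\Delta\le Cv^4,\qquad G\le C\kappa v^4,\qquad T\le C\kappa v .
\end{equation}

Write $w(t)=|x_4(t)|$. By \eqref{eq:fast}, $|w-v|\le C\kappa v\le v/2$ on
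$[0,T]$. In particular, $x_4$ has constant sign and $w^4\ge(1-C\kappa)v^4$. Let
$P_0$ be the minimum of $P$ on $[0,T]$. By \eqref{eq:lower} and \eqref{eq:fast},
$P_0\ge P(\hat x)-C\kappa v^4$. Lemma~\ref{lem:compare}(a) with $z=\hat x$ now
gives
\begin{equation}\label{eq:P}
\int_0^T(P-P_0)\dt\le C\kappa v^4T .
\end{equation}

\emph{Step 2: driving the same path more slowly.}
Let $\beta$ be the largest available deceleration, that is,
$\beta=-\underline u_2$ if $x_4>0$ and $\beta=\overline u_2$ if $x_4<0$. We claim
that $w(\delta)\le v-\beta\delta/2$. This implies the lemma, because then
$v^5-w(\delta)^5\ge v^4\beta\delta/2\ge c\Delta$.

Suppose that the claim is false. Let $\lambda(t)=\int_0^tw$ be the arc length,
put $\vartheta=\beta\delta/(16v)\le1/2$, and define $k(t)>0$ by
\[
k^2w^2=\max\{v^2-2\beta\lambda,\ (1-\vartheta)^2w^2\}.
\]
Since $\dot w\ge-\beta$, the functions $w^2+2\beta\lambda$ and
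$(1-\vartheta)^2w^2+2\beta\lambda$ are nondecreasing. In particular,
$1-\vartheta\le k\le1$, and $k(0)=1$. Moreover,
\[
w(\delta)^2+2\beta\lambda(\delta)-v^2=2\int_0^\delta w(\dot w+\beta)\dt
\ge\frac{v\beta\delta}{2}=8\vartheta v^2
\ge\big(1-(1-\vartheta)^2\big)w(\delta)^2 .
\]
Hence $k=1-\vartheta$ on $[\delta,T]$.

Introduce the new time $\tilde t(t)=\int_0^t1/k\ge t$, and set
$\tilde x_i(\tilde t)=x_i(t)$ for $i=1,2,3$ and
$\tilde x_4(\tilde t)=k(t)x_4(t)$. This solves \eqref{eq:robot} from $\hat x$,
with steering input $ku_1$ and with
\[
\frac{\mathrm d|\tilde x_4|}{\mathrm d\tilde t}
=\frac1{2w}\frac{\mathrm d}{\mathrm dt}(k^2w^2)
\in\{-\beta,\ (1-\vartheta)^2\dot w\}\qquad\text{a.e.}
\]
So the input bounds hold. The path is unchanged, and hence $\tilde x$ is
admissible. Since $P-P_0\ge0$ on the entire path, the cost of $\tilde x$ for
$0\le\tilde t\le T$ is at most
\[
CT+TP_0+\int_0^T\Big(\frac{P-P_0}{k}+k^3w^4\Big)\dt .
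\]
On the other hand, $V_T(\hat x)\ge TP_0+\int_0^T(P-P_0+w^4)\dt$. By \eqref{eq:P}
and $1/k\le1+2\vartheta$, the cost of $\tilde x$ minus $V_T(\hat x)$ is at most
\[
CT+\vartheta v^4\Big(C\kappa T-\frac{T-\delta}{16}\Big).
\]
As $\vartheta v^4\ge cT^3$, this is negative for small $\kappa$ and large $T$,
which contradicts optimality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Recursive feasibility was noted in Remark~\ref{rem:feasible}. We estimate
$W(x(\delta))-W(\hat x)$ in three cases.

\emph{Case 1: $E(\hat x)\le\mu T^4$.}
We have $|x_4(\delta)|^5-v^5\le C\int_0^\delta x_4^4\dt$. For small
$\varepsilon$, Lemma~\ref{lem:near} and \eqref{eq:intersample} give
\[
W(x(\delta))-W(\hat x)\le-\frac14\int_0^\delta\ell(x,u)\dt\le-c\,\ls(\hat x).
\]

\emph{Case 2: $E(\hat x)>\mu T^4$ and $E(\hat x)-m>\kappa\Delta$.}
On $[0,\delta]$ we have $|x_1|\le CM$, so $|\dot E|\le C\Delta$ by \eqref{eq:M}
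and \eqref{eq:slow}. Hence
$\int_0^\delta(E-m)\dt\ge\Delta\int_0^\delta(\kappa-Ct)_+\dt=c_2\Delta$ with a
constant $c_2>0$. Also $|x_4(\delta)|^5-v^5\le C\rho^4\le C\Delta$. For small
$\varepsilon$, Lemma~\ref{lem:extend} gives
\[
W(x(\delta))-W(\hat x)\le\big(CT^{-1/16}-c_2/2\big)\Delta .
\]

\emph{Case 3: $E(\hat x)>\mu T^4$ and $E(\hat x)-m\le\kappa\Delta$.}
Since $E\ge m$ on $[0,\delta]$, Lemmas~\ref{lem:extend} and~\ref{lem:brake} give
\[
W(x(\delta))-W(\hat x)\le\big(CT^{-1/16}-c\varepsilon\big)\Delta .
\]

Fix $\varepsilon$ as required in Cases~1 and~2. This choice does not depend on
$T$. Then choose $T^\star$ beyond all earlier thresholds and so large that the
coefficients of $\Delta$ in Cases~2 and~3 are negative at $T=T^\star$. We have
$\Delta\ge1$, and Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:Wupper}
W\le C\max\{\ls,(\ls)^{5/4}\}\qquad\text{on }\A .
\end{equation}
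Hence there is a constant $c_3\in(0,1)$ such that
\[
W(x(\delta))\le W(\hat x)-c_3\min\{1,W(\hat x)\}
\qquad\text{for all }\hat x\in\A,\ T\ge T^\star .
\]
Let $W_j=W(x_{\mathrm{cl}}(j\delta))$. Considering $W_j\le1$ and $W_j>1$
separately, we obtain $W_{j+1}e^{W_{j+1}}\le e^{-c_3}W_je^{W_j}$. Thus
$W_j\le e^{-c_3j}W_0e^{W_0}$. By \eqref{eq:intersample},
$\ls(x_{\mathrm{cl}}(t))\le CW_j$ for $j\delta\le t\le(j+1)\delta$. Together
with \eqref{eq:Wupper}, this proves \eqref{eq:KL} with $\gamma=c_3/\delta$.
\qed

\section{Two Counterexamples}\label{sec:examples}

Here the horizon is fixed, and $O(\cdot)$ and $o(\cdot)$ may depend on it. The
first example shows that the second term in \eqref{eq:W} cannot be dropped.
Theorem~\ref{th:main} therefore cannot be obtained from any criterion that makes
$V_T$ decrease at every step.

\begin{proposition}
Let $T\ge\tau+\delta$. For all sufficiently large $v$, every optimal trajectory
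from $\hat x=(0,v^{5/2},\pi/2,v)\in\A$ satisfies $V_T(x(\delta))>V_T(\hat x)$.
\end{proposition}

\begin{proof}
Let $Y=v^{5/2}$. On $[0,T+\delta]$, every trajectory from $\hat x$ satisfies
\begin{equation}\label{eq:expand}
\ell=E(\hat x)+x_1^4+2Y(x_2-Y)+O(v^3),\qquad x_2-Y=O(v).
\end{equation}
The input $u=0$ gives $V_T(\hat x)\le TE(\hat x)+T^2v^{7/2}+O(v^3)$.

Suppose that $V_T(x(\delta))\le V_T(\hat x)$ along a sequence $v\to\infty$.
Continue $x|_{[0,\delta]}$ by an optimal trajectory from $x(\delta)$. Applying
\eqref{eq:expand} to both optimal trajectories shows that the concatenation
satisfies $\int_0^{T+\delta}(x_1/v)^4\dt=O(v^{-1/2})$. The functions
$\dot x_1/v$ are uniformly bounded and uniformly Lipschitz, so they tend to zero
uniformly by the Arzel\`a--Ascoli theorem. Hence $x_3\to\pi/2$ uniformly, and
$x_2(t)-Y=vt+o(v)$. Integrating \eqref{eq:expand} over $[\delta,T+\delta]$ gives
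\[
V_T(x(\delta))\ge TE(\hat x)+(T^2+2T\delta+o(1))\,v^{7/2},
\]
a contradiction.
\end{proof}

The second example shows that the theorem does not extend to arbitrary convex
position constraints.

\begin{proposition}
Add the constraint $|x_2|\le d$ to \eqref{eq:constraints}. For every $T>\delta$
there is a state in the resulting viability kernel from which
Algorithm~\ref{alg} becomes infeasible after finitely many steps.
\end{proposition}

\begin{proof}
Choose $K\ge4T$ with $(T-\delta)^2K^3>128T$, and then $v_0$ sufficiently large.
Consider $\hat x=(-X,0,0,v)$ with $v\ge v_0$.

Suppose first that $X\ge Kv$. On $[0,T]$, every trajectory satisfies
$v/2\le x_4\le2v$ and $x_1\le-X/2$. Replacing $u_1$ by zero gives an admissible
trajectory with $x_2=x_3=0$ and does not increase $|x_1|$. Hence every minimizer
has $u_1=0$. With $u_1=0$, all inputs $u_2$ are admissible, and the gradient of
the cost with respect to $u_2$ at time $t$ is
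\[
4r_2u_2(t)^3+4\int_t^T\big(x_4(t')^3+(t'-t)x_1(t')^3\big)\,\mathrm dt' .
\]
For $t\le\delta$, the second term is at most $32Tv^3-(T-\delta)^2X^3/4<0$. Every
minimizer therefore has $u_2\ge0$ a.e.\ on $[0,\delta]$. So the closed loop
moves along the axis without losing speed. After finitely many steps it reaches
a state of the same form with $v\ge v_0$ and $X<Kv$.

Such a state is not viable. On $[0,4K+1]$, every trajectory from it has
$x_4\ge v/2$. A passage of $|x_3|$ from $\pi/8$ to $\pi/4$ would change $x_2$ by
at least $cv>2d$. An admissible trajectory would thus have $|x_3|<\pi/4$ and
$\dot x_1\ge v/4$, which leads to $x_1(4K+1)>v/4>d$.

The algorithm therefore cannot remain feasible from $(-X,0,0,v_0)$ when
$X\ge Kv_0$. If also $X\ge v_0^2/(2|\underline u_2|)$, this state is viable,
because the robot can brake to rest.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the dynamic robot facing a wall, MPC without terminal conditions stabilizes
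the origin on the entire viability kernel with one finite horizon. This removes
the compactness restriction in the result of \citet{Russwurm2021}. It also
settles, for the continuous-time algorithm they analyze, their question whether
the stabilizing horizon is bounded on the kernel.

The argument yields no useful numerical value of $T^\star$, and it does not
cover the piecewise constant inputs used in their simulations. We also leave
open the case of a wall that is oblique to the target heading and, more
generally, the question of which convex workspaces admit a uniform horizon.

\end{document}
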